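\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}^2}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\CE}{\operatorname{CE}}

\begin{document}
\title{Optimal dynamic regulation of a carbon market with convex costs\\ When is a constant price optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator allocates allowances over time to risk-neutral firms, in order to reach an expected emission reduction at least total cost, terminal penalties included. Aïd and Biagini proved that the optimal price is constant when costs are linear-quadratic and the market is competitive and frictionless. We solve the problem for time-independent, strictly convex and superlinear abatement costs, convex penalties of at most quadratic growth, and every interior target. The market may be competitive, may carry smooth strictly convex trading costs, or may be an open-loop Cournot oligopoly with a linear-quadratic fringe. The minimal cost is given by two successive convex envelopes in finite dimension. This yields a description of all optimal policies, and a necessary and sufficient condition for a constant price to be optimal in the competitive market. For small targets, the condition already fails in the linear-quadratic model if abatement must be nonnegative. With power costs, the best constant price can cost an arbitrarily large multiple of the minimum. In the unconstrained linear-quadratic model we obtain closed forms with frictions and with market power, and both can strictly lower the optimal cost.
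\end{abstract}

\section{Introduction}

The supply of allowances in the European carbon market is no longer fixed in advance. Through the Market Stability Reserve, it responds to the state of the market. The case for tradable permits goes back to Montgomery (1972) \cite{Mon}, and the study of regulation under uncertainty to Weitzman (1974) \cite{Wei}. Kollenberg and Taschini (2016) \cite{KT} analyse a family of rules that adjust the cap to the bank of unused allowances. One may then ask which rule is the best of all.

Aïd and Biagini (2021) \cite{AB} answer this question for price-taking firms with linear-quadratic abatement costs and a quadratic terminal penalty, in a frictionless market. Their main theorem says that optimal allocations absorb the aggregate shock, so that the price and the abatement efforts are constant. They also argue briefly that their findings extend to frictions, to a linear penalty and to risk aversion, and they leave imperfect competition open. Our references to their statements are to the arXiv version.

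Aïd, Arduca, Biagini and Taschini (2025) \cite{AABT} add production and a concern for inflation to the linear-quadratic model. They again find a constant price, by Jensen's inequality. Del Sarto, Leocata and Livieri (2024) \cite{DLL} study a linear-quadratic mean-field market with a given allocation, and Bonesini and Lanaro (2026) \cite{BL} optimise the auctioned supply in that setting. Aïd, Cannerozzi and Ferrari (2026) \cite{ACF} design an optimal reserve under a criterion that involves neither prices nor social surplus. We know of no solution of the problem of \cite{AB} for general convex costs and penalties, or with strategic traders.

We give such a solution, for the costs, penalties and three markets specified in Section~\ref{sec:model}, and for targets in the interior of the attainable range. To make a firm value an allowance at $y$ on the compliance date, the regulator must leave it with a shortfall whose marginal penalty is $y$. The penalty actually paid is then the cost of sustaining this value. It need not be convex in $y$, nor in the abatement obtained, even though all the data are convex. Theorem~\ref{th:main} shows that the regulator can remove both nonconvexities, by a lottery at the end of the period and another at the start, and that she can do no better.

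This has three consequences. First, we obtain an exact test for the optimality of a constant price in the competitive market. Take identical firms and a quadratic penalty. With the abatement cost $x^r/r$ on $x\ge0$, a constant price is optimal for all targets if and only if $r\geq 3/2$. With the cost of \cite{AB} restricted to nonnegative abatement, it is suboptimal below an explicit target. Second, in the linear-quadratic model we recover the value and the price of \cite{AB}, and find their counterparts with frictions and with a Cournot oligopoly. The formula with frictions corrects a remark in \cite{AB}. Third, the allocations that we construct for the competitive market have the same cost under any form of voluntary, unsubsidised trade. We also show that the constant price policy of \cite{AB} is suboptimal when firms share a constant absolute risk aversion and a terminal lottery is available.

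Several ingredients are borrowed. The first order conditions extend the variational method of \cite{AB}, and our lower bound refines the use of Jensen's inequality in \cite{AABT}. Reaching a convex envelope by splitting a martingale is the device of Aumann and Maschler (1995) \cite{AM}. The gain from randomising incentives is studied by Arnott and Stiglitz (1988) \cite{AS}, and rare large sanctions go back to Becker (1968) \cite{Bec} and Mirrlees (1999) \cite{Mir}. In static models, Malik (1992) \cite{Mal} shows that enforcement costs can make equal marginal abatement costs undesirable, and Stranlund (2007) \cite{Str} shows the advantage of a constant marginal penalty. That a suitable allocation neutralises market power is due to Hahn (1984) \cite{Hah}. Our oligopoly with a fringe is of the type used by Salant (1976) \cite{Sal}.

After the model in Section~\ref{sec:model}, we treat a single firm in Section~\ref{sec:firm} and the equilibrium in Section~\ref{sec:market}. Section~\ref{sec:reg} contains the main theorem and its extensions. In Section~\ref{sec:comp} we measure what a constant price loses. Technical proofs are in the Appendix.

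\section{The model}\label{sec:model}

We keep the structure of \cite{AB} and relax its functional forms. The filtration $(\cF_t)_{0\le t\le T}$ satisfies the usual conditions and carries an $(\cF_t)$-Brownian motion $W$. It is otherwise arbitrary. We write $\E_t$ for conditional expectation, $L^2=L^2(\cF_T)$, and $\cL$ for the progressive processes that are square integrable for $d\mathbb P\otimes dt$. Martingales are càdlàg. A function $f$ is \emph{superlinear} if $f(x)/|x|\to\infty$ as $|x|\to\infty$.

Over $[0,T]$, firm $i\in\{1,\dots,N\}$ has business-as-usual emissions $E^i\in L^2$ and receives a total allocation $A^i\in L^2$. The regulator commits to $A^i$, and its timing plays no role. A \emph{plan} of the firm consists of an abatement rate $\alpha^i\in\cL$, a trading rate $\beta^i\in\cL$ and a block purchase $b^i\in L^2$ at time $T$. Its total purchase and its final shortfall are
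\[
B^i=\int_0^T\beta^i_t\,dt+b^i,\qquad S^i=E^i-A^i-\int_0^T\alpha^i_t\,dt-B^i .
\]
Thus $-S^i$ is the terminal bank account of \cite{AB}. A price is a process $P\in\cL$ together with a terminal value $P_T\in L^2$. The firm minimises
\begin{equation}\label{eq:J}
J^i=\E\Big[\int_0^T\big(c_i(\alpha^i_t)+P_t\beta^i_t+k_i(\beta^i_t)\big)dt+P_Tb^i+g_i(S^i)\Big].
\end{equation}

\noindent\textbf{Assumptions.} These hold throughout. The abatement cost $c_i:\R\to\R\cup\{+\infty\}$ is proper, lower semicontinuous, superlinear and strictly convex on its domain. The penalty $g_i$ is convex, and $0=g_i(0)\le g_i(s)\le \mathrm{const}\,(1+s^2)$.

\medskip
Sign and capacity constraints on abatement are therefore allowed, as are kinks in the penalty. We call a firm \emph{linear-quadratic} (LQ) if, on the whole real line,
\[
c_i(x)=h_ix+\frac{x^2}{2\eta_i},\qquad g_i(s)=\lambda_is^2,\qquad \eta_i,\lambda_i>0 .
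\]
We consider three markets.
\begin{enumerate}[({M}1)]
\item \emph{Perfect competition.} Firms take the price as given and $k_i=0$.
\item \emph{Frictions.} Firms take the price as given and $b^i=0$. The trading cost $k_i$ is $C^1$, strictly convex and superlinear, and $0=k_i(0)\le k_i(\beta)\le \mathrm{const}\,(1+\beta^2)$.
\item \emph{Oligopoly.} Here $k_i=0$. For some $1\le m<N$, the firms $j>m$ form a fringe of LQ price takers. The firms $i\le m$ choose their plans simultaneously. Each takes the plans of the other strategic firms as given, and knows that the price adjusts until the fringe absorbs all their orders.
\end{enumerate}

An \emph{equilibrium} is a price and a family of optimal plans with $\sum_i\beta^i=0$ and $\sum_ib^i=0$. A \emph{policy} is an allocation together with an equilibrium for it. Its social cost is $\cC=\sum_iJ^i$. It is \emph{feasible} for the target $a$ if
\begin{equation}\label{eq:target}
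\E\int_0^T\sum_i\alpha^i_t\,dt=Ta .
\end{equation}
The regulator's value $V(a)$ is the infimum of $\cC$ over feasible policies. In the notation of \cite{AB}, $a=(1-\rho)N\bar\mu$. We shall see that the choice among equilibria affects neither the cost nor feasibility.

\section{The firm optimal response}\label{sec:firm}

Let $q_i(y)$ be the minimiser of $x\mapsto c_i(x)-yx$. The conjugate $c_i^*$ is finite and differentiable, with derivative $q_i$. Hence $q_i$ is continuous and nondecreasing, and $c_i(q_i(y))=yq_i(y)-c_i^*(y)$ is continuous. For (M3) we also set, for $\zeta\in L^2$,
\[
\Lambda\zeta=\sum_{j>m}\Big(\eta_j\int_0^T\E_t[\zeta]\,dt+\frac{\zeta}{2\lambda_j}\Big),\qquad Z=\sum_{j>m}\big(E^j-A^j+T\eta_jh_j\big).
\]
Conditional expectations are orthogonal projections, so $\Lambda$ is bounded, self-adjoint and coercive on $L^2$. The same is then true of $\Lambda^{-1}$.

\begin{Theorem}\label{th:firm}
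\begin{enumerate}[\upshape (i)]
\item In {\rm(M3)}, exactly one price makes the fringe absorb given orders of the strategic firms. It is the martingale with $P_T=\Lambda^{-1}\big(Z+\sum_{i\le m}B^i\big)$.
\item In each market, a plan of firm $i$ is optimal if and only if there is a square integrable martingale $Y^i$ such that
\begin{equation}\label{eq:foc}
\alpha^i=q_i(Y^i),\qquad Y^i_T\in\partial g_i(S^i),
\end{equation}
and
\begin{equation}\label{eq:foc2}
\begin{cases}
Y^i=P\ \text{ and }\ Y^i_T=P_T&\text{for a price taker in {\rm(M1)} or {\rm(M3)}},\\
Y^i=P+k_i'(\beta^i)&\text{in {\rm(M2)}},\\
Y^i_T=P_T+\Lambda^{-1}B^i&\text{for a strategic firm in {\rm(M3)}}.
\end{cases}
\end{equation}
\end{enumerate}
\end{Theorem}
\begin{proof}
This is proved in Appendix~\ref{app:firm}.
\end{proof}

We call $Y^i$ the \emph{shadow price} of firm $i$. Frictions and market power both drive a wedge between it and the market price.

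\section{Market equilibrium}\label{sec:market}

For the regulator, a market is summarised by a subspace $D$ of $\R^N$ and a function $K$ on it:
\[
D=\{y_1=\dots=y_N\}\text{ in (M1)},\quad D=\R^N\text{ in (M2)},\quad D=\{y_{m+1}=\dots=y_N\}\text{ in (M3)}.
\]
In (M1) and (M3), put $K=0$. In (M2), each $k_i'$ is an increasing homeomorphism of $\R$. So the equation $\sum_i(k_i')^{-1}(y_i-\pi)=0$ has a unique root $\pi(y)$, which is continuous in $y$. Put $\beta_i(y)=(k_i')^{-1}(y_i-\pi(y))$ and $K(y)=\sum_ik_i(\beta_i(y))$. In all cases, let
\[
q(y)=\sum_iq_i(y_i),\qquad \ell(y)=\sum_ic_i(q_i(y_i))+K(y),\qquad y\in D .
\]
Both functions are continuous, and $\ell$ is bounded below.

\begin{Theorem}\label{th:eq}
\begin{enumerate}[\upshape (i)]
\item In any equilibrium, $Y=(Y^1,\dots,Y^N)$ takes values in $D$, the total abatement rate is $q(Y)$, and
\begin{equation}\label{eq:cost}
\cC=\E\Big[\int_0^T\ell(Y_t)\,dt+\sum_ig_i(S^i)\Big].
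\end{equation}
\item Two equilibria for the same allocation have the same abatement rates and social cost.
\item Let $Y$ be a bounded $D$-valued martingale, and let $S^i\in L^2$ satisfy $Y^i_T\in\partial g_i(S^i)$. These are the shadow prices and shortfalls of an equilibrium for the allocation
\begin{equation}\label{eq:alloc}
A^i=E^i-\int_0^Tq_i(Y^i_t)\,dt-B^i-S^i .
\end{equation}
Here $B^i=0$ in {\rm(M1)} and $B^i=\int_0^T\beta_i(Y_t)dt$ in {\rm(M2)}. In {\rm(M3)}, $B^i=\Lambda(Y^i_T-Y^N_T)$ for $i\le m$, and the fringe firms share $-\sum_{i\le m}B^i$ equally.
\end{enumerate}
\end{Theorem}
\begin{proof}
This is proved in Appendix~\ref{app:eq}.
\end{proof}

So the regulator in effect chooses the martingale $Y$. We neither claim nor need that every allocation admits an equilibrium.

\section{Optimal dynamic regulation}\label{sec:reg}

\subsection{Main result}

Let $I_i$ be the range of $\partial g_i$, an interval containing $0$. For $y\in I_i$, let $s_i(y)$ be the point nearest to $0$ in the closed interval $\{s:y\in\partial g_i(s)\}$. The least penalty that sustains the terminal shadow price $y$ is
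\[
\varphi_i(y)=\min\{g_i(s):y\in\partial g_i(s)\}=g_i(s_i(y)),
\]
with $\varphi_i=+\infty$ outside $I_i$. Write $\co f$ for the convex envelope of $f$. On the space $D$, define
\[
\varphi(y)=\sum_i\varphi_i(y_i),\qquad \Phi=\co\varphi,\qquad F=T\ell+\Phi ,
\]
and then
\begin{equation}\label{eq:vw}
w(a)=\min_{y\in D,\ q(y)=a}\big(T\ell(y)+\varphi(y)\big),\qquad v(a)=\min_{y\in D,\ q(y)=a}F(y).
\end{equation}
The functions $\varphi$ and $\Phi$ are finite exactly on the convex set $D_0=D\cap\prod_iI_i$. Hence $v$ and $w$ are finite exactly on the interval $\cA=q(D_0)$. There the minima are attained, by Lemma~\ref{lem:reg}.

A policy is \emph{flat} if $Y$ can be taken to be a deterministic constant. In (M1), this just means that the price is constant. We say that an \emph{initial lottery} is available if there is an $\cF_0$-measurable uniform variable. A \emph{terminal lottery} is available if there is an $\cF_T$-measurable uniform variable independent of $\cF_{T-}$. Only item (4) below assumes them.

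\begin{Theorem}\label{th:main}
Consider any of the markets {\rm(M1)--(M3)}, and a target $a$ in the interior of $\cA$.
\begin{enumerate}[\upshape (1)]
\item Whatever the filtration and the law of the emissions,
\[
V(a)=\co v(a).
\]
\item The least cost of a feasible flat policy is $w(a)$. Hence some flat policy is optimal if and only if $w(a)=\co v(a)$.
\item Fix a subgradient $\xi$ of $\co v$ at $a$, and let
\[
\cK=\{y\in D:\ F(y)=\co v(a)+\xi\,(q(y)-a)\}.
\]
A feasible policy is optimal if and only if $g_i(S^i)=\varphi_i(Y^i_T)$ a.s.\ for all $i$ and, for almost every $t$, $Y_t\in\cK$ a.s.\ and $\E\Phi(Y_t)=\E\varphi(Y_T)$.
\item If both lotteries are available, there is an optimal policy of the following form. At time $0$, the vector $Y$ is drawn from at most two values. It stays there on $[0,T)$. At time $T$ it moves to one of at most $\dim D+1$ values, which depend on the first draw.
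\item Suppose that $\cF_0$ is trivial and all martingales are continuous, as in a Brownian filtration, and that $\cK$ is finite. Then every optimal policy is flat. In particular, the infimum is attained if and only if $w(a)=\co v(a)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
\emph{Lower bound.} Put $G(y)=F(y)-\co v(a)-\xi(q(y)-a)$. Since $F(y)\ge v(q(y))\ge\co v(q(y))$, we have $G\ge0$. Take a feasible policy. Its cost is finite, so \eqref{eq:foc} gives
\[
0\le\E\varphi(Y_T)\le\E\sum_ig_i(S^i)<\infty .
\]
The function $\Phi$ is nonnegative, convex and lower semicontinuous (Lemma~\ref{lem:reg}). By Jensen's inequality, $\E\Phi(Y_t)\le\E\Phi(Y_T)\le\E\varphi(Y_T)$. From \eqref{eq:cost} and \eqref{eq:target} we get the identity
\begin{align}
\cC-\co v(a)={}&\E\sum_i\big(g_i(S^i)-\varphi_i(Y^i_T)\big)+\frac1T\int_0^T\big(\E\varphi(Y_T)-\E\Phi(Y_t)\big)dt\nonumber\\
&+\frac1T\int_0^T\E\,G(Y_t)\,dt.\label{eq:gap}
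\end{align}
All three terms are nonnegative, so $V(a)\ge\co v(a)$.

\emph{The two lotteries.} By Lemmas~\ref{lem:env} and~\ref{lem:reg}, there are $y^1,y^2\in D_0$ and convex weights $\theta_1,\theta_2$ with
\[
\theta_1q(y^1)+\theta_2q(y^2)=a,\qquad \theta_1F(y^1)+\theta_2F(y^2)=\co v(a).
\]
As $a$ is interior, we may also choose $y^3,y^4\in D_0$ with $q(y^3)<a<q(y^4)$. For each $k\le4$, the same lemmas give $\dim D+1$ points $z^{kj}\in D_0$ and convex weights $\omega_{kj}$ with
\[
y^k=\sum_j\omega_{kj}z^{kj},\qquad \Phi(y^k)=\sum_j\omega_{kj}\varphi(z^{kj}).
\]
For $|\tau|<1$, consider the probability vector
\[
\theta(\tau)=\big((1-|\tau|)\theta_1,\ (1-|\tau|)\theta_2,\ \tau^-,\ \tau^+\big).
\]
Let $U,U'$ be independent, $\cF_T$-measurable and uniform on $[0,1]$. Cut $[0,1]$ into consecutive intervals of lengths $\theta_k(\tau)$, and let $\kappa$ be the index of the one containing $U$. In the same way, use $U'$ to draw an index $\iota$ with law $(\omega_{\kappa j})_j$. Set
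\[
Y_T=z^{\kappa\iota},\qquad Y_t=\E_t[Y_T],\qquad S^i=s_i(Y^i_T).
\]
The martingale $Y$ stays in the compact convex hull $H$ of the points $z^{kj}$. By Theorem~\ref{th:eq}(iii), it comes from a policy. The expected total penalty of this policy is $\sum_k\theta_k(\tau)\Phi(y^k)$.

If $U$ and $U'$ are an initial and a terminal lottery, take $\tau=0$. Then $Y_t=y^\kappa$ for $t<T$, so the policy is feasible and costs $\co v(a)$. This proves (4).

\emph{Upper bound in any filtration.} For $0<\delta<T/2$, let $U$ and $U'$ be the images of $W_\delta/\sqrt\delta$ and $(W_T-W_{T-\delta})/\sqrt\delta$ under the standard normal distribution function. Then $Y_t=y^\kappa$ on $[\delta,T-\delta]$. Since $\ell$ and $q$ are bounded on $H$, we have, uniformly in $\tau$,
\[
\cC=\sum_k\theta_k(\tau)F(y^k)+O(\delta),\qquad
a_\delta(\tau):=\frac1T\,\E\int_0^Tq(Y_t)\,dt=\sum_k\theta_k(\tau)q(y^k)+O(\delta).
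\]
It remains to meet the target exactly. As $U$ has no atoms, $Y_T$ is continuous in $\tau$ for the $L^2$ norm, and so is each $Y_t$. Since $q$ is uniformly continuous on $H$, the function $a_\delta$ is continuous. Fix $\varepsilon\in(0,1)$. For small $\delta$, we have $a_\delta(-\varepsilon)<a<a_\delta(\varepsilon)$. Hence some $\tau\in[-\varepsilon,\varepsilon]$ gives a feasible policy, whose cost is $\co v(a)+O(\varepsilon)+O(\delta)$. Letting $\delta\to0$ and then $\varepsilon\to0$ proves (1).

\emph{The remaining items.} A feasible flat policy with $Y\equiv y$ has $q(y)=a$ and costs at least $T\ell(y)+\varphi(y)$. For every $y\in D_0$, Theorem~\ref{th:eq}(iii) with $S^i=s_i(y_i)$ attains this cost. This is (2). By (1), a feasible policy is optimal exactly when the three terms of \eqref{eq:gap} vanish, which is (3). Under the assumptions of (5), an optimal $Y$ has continuous paths that lie in the finite set $\cK$ at a dense set of times. So it equals the constant $Y_0$.
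\end{proof}

The allocation \eqref{eq:alloc} still hands each firm its own shock, as in \cite{AB}. What changes is that the regulator may wish to add randomness of her own. A terminal lottery saves $w(a)-v(a)$, and an initial one saves a further $v(a)-\co v(a)$. In the LQ model both savings are zero, and the three markets can be solved explicitly.

\begin{Corollary}\label{cor:LQ}
Let all firms be LQ with $\lambda_i=\lambda$, and let $k_i(\beta)=\beta^2/(2\nu)$ in {\rm(M2)}. Put $d_i=T\eta_i+1/(2\lambda)$ and $R=a+\sum_i\eta_ih_i$, and define $u\in D$ by
\begin{align*}
&\text{\rm(M1)}&u_i&=\frac{\sum_j\eta_j}{\sum_jd_j},\\
&\text{\rm(M2)}&u_i&=\frac{\eta_i+\nu T\bar u}{d_i+\nu T},\qquad\text{where }\ \bar u=\frac{\sum_j\eta_j/(d_j+\nu T)}{\sum_jd_j/(d_j+\nu T)},\\
&\text{\rm(M3)}&u_i&=\frac{\eta_i}{d_i}\ \ (i\le m),\qquad u_i=\frac{\sum_{j>m}\eta_j}{\sum_{j>m}d_j}\ \ (i>m).
\end{align*}
Let $\Gamma=\sum_i\eta_iu_i$. A feasible policy is optimal if and only if $Y\equiv\hat y:=Ru/\Gamma$, and
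\[
V(a)=\frac{R^2}{2\Gamma}-\frac T2\sum_i\eta_ih_i^2 .
\]
Suppose $R\ne0$. The value in {\rm(M2)} is strictly below that in {\rm(M1)} unless all the $\eta_i$ are equal. The value in {\rm(M3)} is strictly below that in {\rm(M1)} unless $\eta_1,\dots,\eta_m$ all equal the mean of the $\eta_j$ over the fringe.
\end{Corollary}

\begin{proof}
Here $q_i(y)=\eta_i(y-h_i)$, $\Phi(y)=\varphi(y)=|y|^2/(4\lambda)$ and $\cA=\R$. In (M2), $K(y)=\frac\nu2\sum_i(y_i-\bar y)^2$, where $\bar y$ is the mean of the coordinates. Thus
\[
F(y)=\frac12\sum_id_iy_i^2+TK(y)-\frac T2\sum_i\eta_ih_i^2,
\]
and the constraint in \eqref{eq:vw} reads $\sum_i\eta_iy_i=R$. Differentiation shows that $u$ minimises $F(y)-\sum_i\eta_iy_i$ on $D$. In (M2), for instance, the equations are $d_iu_i+\nu T(u_i-\bar u)=\eta_i$. By homogeneity, the constrained minimiser is $\hat y$, and $v=w$ is the stated convex function.

Strict convexity of $F$ gives $\cK=\{\hat y\}$. By Theorem~\ref{th:main}(3), an optimal policy has $\E Y_T=\hat y$ and $\E|Y_T|^2=|\hat y|^2$, so $Y\equiv\hat y$. The converse follows from the same item. Finally, on the diagonal, $F$ is the same in the three markets. So when $R\ne0$, the value is strictly below that of (M1) exactly when $u$ is off the diagonal. As $\eta\mapsto\eta/(T\eta+1/(2\lambda))$ is injective, this gives the last two claims.
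\end{proof}

In (M1) we recover the price $R/\sum_i\eta_i$ and the cost found in \cite{AB}. The other two markets do better because they let the regulator give flexible firms a higher shadow price than rigid ones.

\begin{Remark}
The model of \cite{AB} has no block trade. In their Brownian filtration this does not affect our results for {\rm(M1)}. Martingales that agree before $T$ also agree at $T$, so \eqref{eq:foc2} still makes all shadow prices equal, and the policies we construct involve no trade.

In {\rm(M2)}, Corollary~\ref{cor:LQ} determines the optimal total allocation uniquely:
\[
A^i=E^i-T\eta_i(\hat y_i-h_i)-\nu T\Big(\hat y_i-\frac1N\sum_j\hat y_j\Big)-\frac{\hat y_i}{2\lambda}.
\]
The remark closing Section 5.1 of \cite{AB} proposes an allocation with $A^i-E^i$ independent of $i$. This is not optimal in general, for example when the $\eta_i$ are equal and the $h_i$ are not.
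\end{Remark}

\subsection{Extensions}

\paragraph{Other forms of competition}
Firms might also bargain, collude or use feedback strategies. The next result covers all such cases, provided that each firm may refuse to trade. It is a no-trade argument in the manner of Milgrom and Stokey (1982) \cite{MS}.

\begin{Proposition}\label{prop:any}
Take an allocation \eqref{eq:alloc} built for {\rm(M1)}. Let $P,\alpha^i,S^i,J^i$ describe its equilibrium without trade. Consider any abatement rates $\tilde\alpha^i\in\cL$, purchases $\tilde B^i\in L^2$ and integrable net payments $\Pi^i$, with $\sum_i\tilde B^i=0$ and $\sum_i\E\Pi^i\ge0$. Let $\tilde S^i$ be the resulting shortfalls, and suppose that
\[
\tilde J^i:=\E\Big[\int_0^Tc_i(\tilde\alpha^i_t)\,dt+g_i(\tilde S^i)+\Pi^i\Big]\le J^i\quad\text{for all }i.
\]
Then $\tilde\alpha^i=\alpha^i$ and $\tilde J^i=J^i$ for all $i$.
\end{Proposition}

\begin{proof}
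We have $P_t\in\partial c_i(\alpha^i_t)$ and $P_T\in\partial g_i(S^i)$, and $P$ is a martingale. Therefore
\[
\tilde J^i-\E\Pi^i-J^i\ge\E\Big[P_T\Big(\int_0^T(\tilde\alpha^i_t-\alpha^i_t)\,dt+\tilde S^i-S^i\Big)\Big]=-\E[P_T\tilde B^i],
\]
with strict inequality unless $\tilde\alpha^i=\alpha^i$. Summing gives $\sum_i\tilde J^i\ge\sum_iJ^i$, so all the inequalities are equalities.
\end{proof}

Such allocations approach the value of (M1). Perfect competition is therefore the \emph{least} favourable of these markets for a regulator who allocates optimally.

\paragraph{Risk aversion}
Let $X^i$ be the random cost inside the expectation in \eqref{eq:J}. Suppose now that each firm minimises $\CE(X^i)=\gamma^{-1}\ln\E e^{\gamma X^i}$, with a common $\gamma>0$, and that the social cost is $\sum_i\CE(X^i)$.

\begin{Proposition}\label{prop:risk}
Consider {\rm(M1)} with $g_i(s)=\lambda s^2$, and assume that a terminal lottery is available. Let $a=\sum_iq_i(p)$ with $p\ne0$. For every $\gamma>0$, the regulator's value is $T\sum_ic_i(q_i(p))$. The allocation \eqref{eq:alloc} with the constant price $p$ costs $Np^2/(4\lambda)$ more.
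\end{Proposition}

\begin{proof}
The lower bound follows from $\CE\ge\E$, market clearing, \eqref{eq:target}, and the inequality $c_i(x)\ge c_i(q_i(p))+p(x-q_i(p))$.

For $\theta\in(0,1)$, put $s=p/(2\lambda\theta)$. Use the terminal lottery to draw an event $H$ of probability $\varepsilon$, where
\[
\frac{\varepsilon}{1-\varepsilon}\,e^{\gamma\lambda s^2}=\frac{\theta}{1-\theta}.
\]
Let $A^i=E^i-Tq_i(p)-s\mathbf 1_H$, let $P_t=p$ for $t<T$, and let $P_T=2\lambda s\mathbf 1_H$. Abating at the rate $q_i(p)$ without trading costs $\hat X^i=Tc_i(q_i(p))+\lambda s^2\mathbf 1_H$.

Let $\Q$ have density proportional to $e^{\gamma\hat X^i}$. This density does not depend on $i$, and is bounded away from $0$ and $\infty$. Under $\Q$, the event $H$ has probability $\theta$ and is independent of $\cF_{T-}$, so $P$ is a martingale. By Theorem~\ref{th:firm} under $\Q$, the above plan minimises $\E^\Q X^i$. For any other plan, Jensen's inequality gives
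\begin{equation}\label{eq:CE}
\CE(X^i)-\CE(\hat X^i)=\gamma^{-1}\ln\E^\Q e^{\gamma(X^i-\hat X^i)}\ge\E^\Q[X^i-\hat X^i].
\end{equation}
So we have a feasible policy. In any other equilibrium for this allocation, the left side of \eqref{eq:CE} is at most $0$, because the plan without trade remains available. Proposition~\ref{prop:any} under $\Q$ then shows that abatement and costs are the same. Finally,
\[
\CE(\hat X^i)-Tc_i(q_i(p))=\frac1\gamma\ln\frac{1-\varepsilon}{1-\theta}\le-\frac{\ln(1-\theta)}{\gamma},
\]
which tends to $0$ with $\theta$. The same verification with $\theta=1$ and $H=\Omega$ covers the constant price, under which each firm pays the sure penalty $p^2/(4\lambda)$.
\end{proof}

\section{Comparison with constant price policies}\label{sec:comp}

We return to risk-neutral firms and work in (M1), with interior targets. The aggregate abatement cost
\[
\bar c(a)=\min\Big\{\sum_ic_i(x_i):\ \sum_ix_i=a\Big\}
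\]
is convex. It equals $\sum_ic_i(q_i(p))$ whenever $\sum_iq_i(p)=a$.

\subsection{Quadratic penalty}

For $a\in\cA$, let $p(a)$ be the price of least modulus such that $\sum_iq_i(p)=a$.

\begin{Proposition}\label{prop:quad}
Let $g_i(s)=\lambda s^2$ for all $i$, and write $x=a/N$.
\begin{enumerate}[\upshape (i)]
\item A constant price is optimal for all targets and all $\lambda>0$ if and only if $p(\cdot)^2$ is convex on $\cA$.
\item Let $c_i(\alpha)=\alpha^r/r$ for $\alpha\ge0$, with $r>1$, and $c_i=+\infty$ otherwise. If $r\ge3/2$, a constant price is always optimal. If $r<3/2$, it is optimal if and only if
\[
x\ge x_*:=\Big(\frac{r(3-2r)}{4\lambda T(r-1)}\Big)^{1/(2-r)},
\]
and $w(a)/V(a)\to\infty$ as $a\downarrow0$.
\item With $h,\eta>0$, let
\begin{equation}\label{eq:pos}
c_i(\alpha)=h\alpha+\frac{\alpha^2}{2\eta}\ \text{ for }\alpha\ge0,\qquad c_i=+\infty\ \text{ otherwise}.
\end{equation}
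Then the best constant price loses
\[
w(a)-V(a)=\frac{Nh^2}{4\lambda}\Big[\Big(1-\frac{x}{x_*}\Big)^+\Big]^2,\qquad x_*:=\frac{\eta h}{\sqrt{1+2\lambda\eta T}} .
\]
\end{enumerate}
\end{Proposition}

\begin{proof}
Since $\varphi$ is convex, $v=w=T\bar c+Np^2/(4\lambda)$ on $\cA$.

(i) By Lemma~\ref{lem:env}, $v=\co v$ at any endpoint belonging to $\cA$. So a constant price is optimal for all interior targets exactly when $v$ is convex. This holds if $p^2$ is convex. For the converse, multiply $v$ by $\lambda$ and let $\lambda\to0$.

(ii) We have $v(Nx)/N=Tx^r/r+x^{2r-2}/(4\lambda)$, which is convex if $r\ge3/2$. Let $r<3/2$. Differentiation shows that $v(Nx)/x$ has its unique minimum at $x_*$. It also shows that $v$ is convex where $x^{2-r}\ge 2(3-2r)/(4\lambda T)$. This region contains $[x_*,\infty)$, because $r/(r-1)>2$. As $v(0)=0$, the envelope is linear and strictly below $v$ on $(0,Nx_*)$, and equals $v$ beyond. Near $0$, the ratio $w/V$ is thus of order $x^{2r-3}$.

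(iii) We have $p(0)=0$ and $v(0)=0$. For $x>0$, $p(Nx)=h+x/\eta$, and expanding the square gives
\[
\frac{v(Nx)}N=\xi x+\frac{h^2}{4\lambda}\Big(1-\frac x{x_*}\Big)^2,\qquad \xi=Th+\frac{h}{2\lambda\eta}+\frac{h^2}{2\lambda x_*}.
\]
The envelope is $\xi a$ on $[0,Nx_*]$ and equals $v$ beyond.
\end{proof}

In (iii), any positive abatement requires a price above $h$, and hence a penalty of at least $h^2/(4\lambda)$ per firm. This acts as a fixed cost. For a small target, the regulator prefers to incur it only with probability $x/x_*$.

\subsection{Other penalties}

The first item below proves the claim of \cite{AB} about linear fines, for general abatement costs. The second shows that no other common way of penalising a deficit has this robustness.

\begin{Proposition}\label{prop:pen}
\begin{enumerate}[\upshape (i)]
\item If $g_i(s)=\lambda_i(s-L_i)^+$ with $\lambda_i>0$ and $L_i\ge0$, then $V=T\bar c$ and a constant price is optimal.
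\item Let the firms share a penalty $g$ whose restriction to $[0,\infty)$ is not of the form $\lambda(s-L)^+$ with $\lambda,L\ge0$. Then there is $h>0$ such that, under the costs \eqref{eq:pos}, constant prices are suboptimal for all sufficiently small targets $a>0$.
\item Let $c_i(x)=h_ix+x^2/(2\eta_i)$ on $\R$, and let the firms share their penalty. With $p=(a+\sum_i\eta_ih_i)/\sum_i\eta_i$, we have $w(a)-V(a)=N\big(\varphi_1(p)-\co\varphi_1(p)\big)$.
\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Here $\varphi_i=0$ on $I_i=[0,\lambda_i]$. So $v=w=T\bar c$ on $\cA$, and this function is convex.

(ii) Let $L$ be the largest zero of $g$, which is finite by hypothesis. Take $s>L$ and $y\in\partial g(s)$, so that $y>0$. If $\varphi_1(y)=0$, then $y$ is also a subgradient at a point of $[0,L]$, and $g$ is affine on $[L,s]$. This cannot happen for every $s>L$. Hence $0<\varphi_1(y)<\infty$ for some $y>0$. By lower semicontinuity, $\varphi_1(h)>0$ for some $h\in(0,y)$.

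Under \eqref{eq:pos}, a constant price that meets a target $a>0$ exceeds $h$. As $\varphi_1$ is nondecreasing on $[0,\infty)$, we get $w(a)\ge N\varphi_1(h)$. But $v(0)=0$ and $v(N\eta(y-h))<\infty$, so $\co v(a)\to0$ as $a\downarrow0$.

(iii) The price $p$ is affine in $a$. So $v(a)=T\bar c(a)+N\co\varphi_1(p)$ is convex, while $w(a)=T\bar c(a)+N\varphi_1(p)$.
\end{proof}

For an example of (iii), take the two-tier fine $g(s)=\lambda s^++(\lambda'-\lambda)(s-L)^+$, with $0<\lambda<\lambda'$ and $L>0$. Then $\varphi_1$ equals $0$ on $[0,\lambda]$ and $\lambda L$ on $(\lambda,\lambda']$. A constant price $p\in(\lambda,\lambda')$ therefore loses $N\lambda L(\lambda'-p)/(\lambda'-\lambda)$. Here the whole gain comes from the terminal lottery.

\subsection{Numerical illustration}

We take identical firms with the values in the caption of Figure 2 of \cite{AB}, and add only the constraint $\alpha^i\ge0$. In euros, tons and years, these values are $N=6$, $T=10$, $h=25$, $\eta=6\cdot10^8$, $\lambda=7.5\cdot10^{-7}$ and $a=4\cdot10^8$. Then $x\approx6.67\cdot10^7$ lies below $x_*\approx1.58\cdot10^8$, and the constant price $25.11$ is not optimal.

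The optimal initial lottery sets the price at $25.26$ with probability $0.42$, and at $0$ otherwise. It saves about $0.42$ billion euros, or $0.4\%$ of the social cost. The saving is modest at these values. The lottery also makes realised emissions more variable, which a constraint on expected emissions does not register.

\section{Conclusion}

Under our assumptions, the regulator's dynamic problem reduces to two convex envelopes in finite dimension. In the competitive market, a constant price is optimal exactly when neither envelope lowers the cost at the target. This is so in the LQ model and under linear fines, but it can fail under a sign constraint on abatement or a progressive fine.

As in \cite{AB}, we have assumed that costs are known and do not change over time, that the regulator observes the shocks, and that penalties count as a social cost. We have not treated targets on the variability of emissions, or imperfect competition in product markets.

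\appendix
\section{Proofs and computations}

We use the following classical fact; see Hiriart-Urruty and Lemaréchal (1993) \cite[Section X.1.5]{HL}.

\begin{Lemma}\label{lem:env}
Let $f:\R^d\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and superlinear. Then $\co f$ is lower semicontinuous, and its domain is the convex hull of that of $f$. Each $x$ in this domain is a convex combination $\sum_j\omega_jx_j$ of $d+1$ points of the domain of $f$, with $\co f(x)=\sum_j\omega_jf(x_j)$.
\end{Lemma}

\begin{Lemma}\label{lem:reg}
The functions $\varphi_i$, $\varphi$, $\Phi$ and $v$ are proper, lower semicontinuous and superlinear. The minima in \eqref{eq:vw} are attained for $a\in\cA$.
\end{Lemma}

\begin{proof}
We have $\varphi_i(0)=0$. We study $\varphi_i$ on $[0,\infty)$, the other half-line being symmetric. If $g_i=0$ on $[0,\infty)$, then $\varphi_i=+\infty$ on $(0,\infty)$ and there is nothing to prove. Otherwise, for $M\ge0$, let $s_M=\max\{s:g_i(s)\le M\}$. The set $\{y\ge0:\varphi_i(y)\le M\}$ is the closed interval from $0$ to the right derivative of $g_i$ at $s_M$. This gives lower semicontinuity.

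If $y\to\infty$ within $I_i$, then $s=s_i(y)\to\infty$. Also $g_i(s)/s\to\infty$, since the slopes of $g_i$ are unbounded. For $s\ge1$, we have $y\le(g_i(2s)-g_i(s))/s\le\mathrm{const}\cdot s$. Hence $\varphi_i(y)/y\to\infty$.

These properties pass to $\varphi$. They pass to $\Phi$ by Lemma~\ref{lem:env}, and because convexification preserves lower bounds of the form $M|y|-C_M$. Thus $F$ and $T\ell+\varphi$ have compact sublevel sets, and the minima are attained. The sublevel sets of $v$ are the images under $q$ of those of $F$, so they are compact. Finally, for each $M$ there is $C_M$ with $c_i(x)\ge M|x|-C_M$ for all $i$ and $x$. Therefore $v(a)\ge TM|a|-TNC_M$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:firm}}\label{app:firm}

Consider first a price taker. The functional $\alpha\mapsto\E\int_0^Tc_i(\alpha_t)dt$ is proper, convex and lower semicontinuous on $\cL$. By the growth assumptions, all other terms of $J^i$ are finite, convex and continuous, and so is $S\mapsto\E g_i(S)$ on $L^2$. The subdifferential of $J^i$ can therefore be computed term by term and by the chain rule \cite[Chapter I, Section 5]{ET}. The subgradients of each integral functional are the square integrable pointwise subgradients of its integrand \cite{Roc}.

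The adjoint of the map $\alpha\mapsto\int_0^T\alpha_tdt$, from $\cL$ to $L^2$, is $\zeta\mapsto(\E_t\zeta)_t$. Thus $0\in\partial J^i$ if and only if some $\zeta\in L^2$ satisfies
\[
\zeta\in\partial g_i(S^i),\qquad \E_t\zeta\in\partial c_i(\alpha^i_t),\qquad \E_t\zeta=P_t+k_i'(\beta^i_t),
\]
together with $\zeta=P_T$ when block trades are allowed. With $Y^i_t=\E_t\zeta$, this is (ii) for price takers.

For the fringe in (M3), these conditions say that $P$ is a martingale, $\alpha^j=\eta_j(P-h_j)$ and $S^j=P_T/(2\lambda_j)$. The total demand of the fringe is then $\sum_{j>m}B^j=Z-\Lambda P_T$, so clearing forces the price in (i). Conversely, at that price a fringe firm is indifferent between all pairs $(\beta^j,b^j)$ with the required total $B^j$. Take $\beta^j=-\sum_{i\le m}\beta^i/(N-m)$ and put the remainder in $b^j$. This clears the market, and proves (i).

Since $P$ is a martingale, the expected payment of a strategic firm is
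\[
\E[P_TB^i]=\E\Big[B^i\,\Lambda^{-1}\Big(Z+\sum_{l\le m}B^l\Big)\Big].
\]
This is convex and continuous in $B^i$, with gradient $P_T+\Lambda^{-1}B^i$. The same subdifferential computation gives (ii) for this firm. \hfill$\Box$

\subsection{Proof of Theorem~\ref{th:eq}}\label{app:eq}

(i) In (M1) and (M3), every price taker has the shadow price $P$, so $Y$ takes values in $D$. In (M2), \eqref{eq:foc2} and clearing give $P=\pi(Y)$ and $\beta^i=\beta_i(Y)$. Payments between firms cancel in $\sum_iJ^i$, which leaves \eqref{eq:cost}.

(ii) Write $\Delta$ for the difference between the two equilibria. We have $\Delta B^i=-\Delta S^i-\int_0^T\Delta\alpha^i_tdt$. Since $\partial g_i$ and $q_i$ are monotone,
\begin{equation}\label{eq:mono}
\E[\Delta Y^i_T\Delta B^i]=-\E[\Delta Y^i_T\Delta S^i]-\E\int_0^T\Delta Y^i_t\Delta\alpha^i_t\,dt\le0 .
\end{equation}
By \eqref{eq:foc2} and clearing, the sum over $i$ of the left sides equals
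\[
0\ \text{ in (M1)},\qquad \sum_i\E\int_0^T\Delta k_i'(\beta^i_t)\,\Delta\beta^i_t\,dt\ \text{ in (M2)},\qquad \sum_{i\le m}\E[\Delta B^i\,\Lambda^{-1}\Delta B^i]\ \text{ in (M3)}.
\]
Each of these is nonnegative. So it vanishes, as do all the terms of \eqref{eq:mono}. Thus $\Delta Y^i\Delta\alpha^i=0$, and $\alpha^i=q_i(Y^i)$ gives $\Delta\alpha^i=0$.

In (M2), strict convexity gives $\Delta\beta^i=0$. Hence $\Delta S^i=0$ and the costs agree. In (M3), and in (M1) with $m=0$, we get $\Delta B^i=\Delta S^i=0$ for $i\le m$, and so $\sum_{j>m}\Delta S^j=0$. In each equilibrium, $P_T$ is a common subgradient of the $g_j$ at $S^j$, for $j>m$. The subgradient inequality, applied in both directions, shows that $\sum_{j>m}g_j(S^j)$ is the same in the two equilibria.

(iii) Put $\alpha^i=q_i(Y^i)$. In (M2), take $P=\pi(Y)$ and $\beta^i=\beta_i(Y)$. In (M1) and (M3), take $P=Y^N$, $\beta^i=0$ and $b^i=B^i$. These plans are bounded and clear the market. Under \eqref{eq:alloc}, they produce the shortfalls $S^i$ and satisfy \eqref{eq:foc} and \eqref{eq:foc2}. In (M3), the conditions for the fringe and clearing show that $P$ is the price of Theorem~\ref{th:firm}(i). By Theorem~\ref{th:firm}(ii), every plan is optimal. \hfill$\Box$

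\end{document}
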